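\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[scale=0.75]{geometry}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Cycles and the Failure of Studentized \\ Permutation and Pooled Bootstrap Tests \\ in Multiple Sample Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Permutation and pooled bootstrap tests for weak null hypotheses are commonly justified by a conditional delta-method followed by studentization.
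We show that this approach can fail for the Wilcoxon functional and normally distributed data, although the functional is uniformly Hadamard differentiable and the true covariance matrix is nonsingular.
We consider linear hypotheses on pairwise effects that are defined by a bounded antisymmetric kernel, and the Wald statistic with the plug-in covariance estimator.
Under nondegeneracy conditions, both resampling tests are asymptotically exact if the hypothesis contains no cyclic contrast. Otherwise, they are asymptotically strictly liberal at every nominal level.
For all Mann--Whitney effects between $m$ continuous samples, the resampling limit of the statistic, divided by its degrees of freedom, tends to $8/(3\pi)-1/2\approx0.349$ instead of $1$ as $m\to\infty$.
Hence, for normal samples with equal means and distinct variances, the asymptotic type~I error is at least $1-e^{-m^2/10}$ for all large $m$, while the $\chi^2$-test with the same statistic is asymptotically exact.
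\end{abstract}

\section{Introduction}

Permutation tests are frequently used for hypotheses that do not make the samples exchangeable.
Their asymptotic validity is then obtained by studentization; see \cite{neuhaus}, \cite{janssen}, \cite{cr13} and, for Wald-type statistics in factorial designs, \cite{pbk}.
For the Mann--Whitney effect and related parameters in two samples, this was carried out by \cite{nb}, \cite{cr16} and \cite{dp}.

\cite{md} supplied a general tool for such arguments, namely a conditional delta-method for uniformly Hadamard differentiable functionals of the permutation and pooled bootstrap empirical processes of $m$ samples.
Their first example is the Wilcoxon functional.
After their Corollary~2, they point out that resampling alters the covariance structure and that studentization restores consistency in many cases.
We determine these cases for linear hypotheses on pairwise effects and the plug-in studentization.

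The obstacle first appears with three samples.
If $\theta_{ij}$ denotes the centered Mann--Whitney effect, the derivative of $\theta_{12}+\theta_{23}+\theta_{31}$ vanishes whenever the three distributions coincide.
Pooling moves the data to such a point, however regular the true distributions are.
Contrasts of this kind measure nontransitivity \citep{bh}.
Their smaller order under exchangeability and their connection to L\'evy's stochastic area are known; see Example~7 in \cite{elt} and the references given there.

Wald statistics at singular points have been studied in finite-dimensional models.
\cite{glonek} and \cite{dx} found conservative limits for certain single constraints.
\cite{drz} treated several polynomial constraints and showed that the $\chi^2$-test may be conservative or liberal, and that the statistic may even diverge.
The general bounds in the last two papers grow with the dimension of the parameter, which is infinite for continuous data.
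To our knowledge, the consequences for resampling tests of pairwise effects have not been determined.

We prove the following for the Wald statistic with the plug-in covariance estimator and a bounded antisymmetric kernel.
We assume that the true covariance matrix is nonsingular and that the pooled distribution satisfies the nondegeneracy condition \eqref{eq:A} below. For Mann--Whitney effects, \eqref{eq:A} holds for all continuous distributions.
\begin{enumerate}
\item[(i)] The permutation and the pooled bootstrap version of the statistic have the same conditional limit, a self-normalized Gaussian chaos of order at most two (Theorem~\ref{thm:limit}).
\item[(ii)] Both tests are asymptotically exact if the hypothesis contains no cyclic contrast, and asymptotically strictly liberal at every level otherwise (Theorem~\ref{thm:main}). In particular, the joint test for the pairs in a comparison graph is asymptotically valid if and only if the graph is a forest.
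\item[(iii)] For all Mann--Whitney effects between continuous samples, the resampling critical value is too small by the factor $8/(3\pi)-1/2$ when first the sample sizes and then $m$ tend to infinity. The type~I error tends to one (Theorem~\ref{thm:many} and Corollary~\ref{cor:many}).
\end{enumerate}
These results do not contradict any theorem of \cite{md}. They show that the assumptions made there, even together with a nonsingular true covariance matrix, do not imply the validity of the studentized tests.

Section~\ref{sec:frame} introduces the model, the tests and the limit variable.
Section~\ref{sec:main} contains the proofs of (i) and (ii).
The Wilcoxon functional is treated in Section~\ref{sec:ex}, with normal samples in Section~\ref{ssec:wil} and statement (iii) in Section~\ref{ssec:many}.
Section~\ref{sec:disc} discusses consequences and limitations.

\section{Framework and Preliminaries}\label{sec:frame}

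\subsection{Model and Notation}

Consider $m\ge3$ independent samples of i.i.d.\ observations $X_{i1},\dots,X_{in_i}\sim P_i$ in a measurable space with countably generated $\sigma$-field.
Let $N:=\sum_in_i$ and assume $n_i/N\to\lambda_i\in(0,1)$ as $N\to\infty$.
We write $\mathbb P_i$ for the empirical measures, $\mathbb H_N:=\sum_i\frac{n_i}N\mathbb P_i$ and $H:=\sum_i\lambda_iP_i$.
The letter $c$ denotes finite constants that may change from line to line.

Let $h$ be a bounded measurable kernel with $h(x,y)=-h(y,x)$. For finite signed measures $P,Q$, put
$$h_Q(x):=\int h(x,y)\dd Q(y),\qquad \theta(P,Q):=\int h_Q\dd P .$$
The kernel $h(x,y)=\frac12\operatorname{sign}(y-x)$ gives the Mann--Whitney effect minus $1/2$. The net benefit for prioritized outcomes \citep{buyse} is another example.

The matrix $\Theta:=(\theta_{ij}):=(\theta(P_i,P_j))$ and its estimator $\widehat\Theta:=(\theta(\mathbb P_i,\mathbb P_j))$ belong to the space $\mathbb A_m$ of real antisymmetric $m\times m$ matrices, equipped with $\langle C,\Theta\rangle:=\sum_{i<j}C_{ij}\theta_{ij}$.
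For a subspace $\cC\subset\mathbb A_m$ of dimension $r\ge1$, we test
$$H_0:\ \langle C,\Theta\rangle=0\quad\text{for all }C\in\cC .$$
By the central limit theorem for multiple sample $U$-statistics, the variables $\sqrt N\langle C,\widehat\Theta-\Theta\rangle$ are jointly asymptotically centered normal with variances
$$V(C):=\sum_{i=1}^m\lambda_i^{-1}\Var_{P_i}\Big(\sum_{j=1}^mC_{ij}h_{P_j}\Big).$$
Replacing $\lambda_i$ by $n_i/N$ and all $P_i$ by $\mathbb P_i$ gives the consistent plug-in estimator $\widehat V$.

For a linear form $\ell$ and a positive definite quadratic form $V$ on $\cC$, let
\begin{equation}\label{eq:wald}
\cW(\ell,V):=\max_{C\in\cC}\{2\ell(C)-V(C)\},
\end{equation}
which equals $\ell^\top V^{-1}\ell$ in any basis.
The Wald statistic is $W_N:=\cW(\sqrt N\langle\cdot,\widehat\Theta\rangle,\widehat V)$.
Its definition for singular $\widehat V$, say by a generalized inverse, will not matter.
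We call $(P_1,\dots,P_m)$ a \emph{regular null point} if $H_0$ holds and $V$ is positive definite on $\cC$.
At such a point, $W_N\rightsquigarrow\chi^2_r$.

\subsection{Resampling Tests and Cyclic Contrasts}

A star marks quantities that are computed from resampled data, obtained either by randomly permuting the pooled sample or by drawing $N$ times from it with replacement. The conditional expectation given the data is $\E^*$. All our results hold for both schemes.
Since $\theta(\mathbb H_N,\mathbb H_N)=0$, the statistic $W_N^*$ needs no further centering.
With $q_N^*$ denoting its conditional $(1-\alpha)$-quantile, the resampling test rejects if $W_N>q_N^*$.

Let $\cH$ be the Hilbert space of centered functions in $L_2(H)$. Let $Z_1,\dots,Z_m$ be independent isonormal processes on $\cH$, i.e., centered Gaussian processes with $\E Z_i(f)Z_i(g)=\langle f,g\rangle$.
Put $\nu_i:=\sqrt N(\mathbb P_i^*-\mathbb H_N)$.
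We need the following special case of Theorem~1 and the subsequent bootstrap statement in \cite{md}. Jointly for all $i$ and finitely many bounded measurable $f$, conditionally on the data in probability,
\begin{equation}\label{eq:clt}
\nu_if\rightsquigarrow(\lambda_i^{-1/2}Z_i-\bar Z)(f-Hf),
\end{equation}
where $\bar Z:=\sum_j\lambda_j^{1/2}Z_j$ for the permutation and $\bar Z:=0$ for the pooled bootstrap.

Let $\one:=(1,\dots,1)^\top$. Bilinearity and antisymmetry of $\theta$ give
\begin{equation}\label{eq:expand}
\sqrt N\langle C,\widehat\Theta^*\rangle=\sum_i(C\one)_i\,\nu_ih_{\mathbb H_N}+N^{-1/2}\sum_{i<j}C_{ij}\theta(\nu_i,\nu_j).
\end{equation}
The conditional delta-method describes the first sum, which vanishes for the following contrasts.

\begin{defi}[Cyclic contrasts]
A matrix $C\in\mathbb A_m\setminus\{0\}$ is called cyclic if $C\one=0$. We write $\cC_0:=\{C\in\cC:C\one=0\}$ and $\beta:=\dim\cC_0$.
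\end{defi}

\subsection{The Limit Variable}

Define the antisymmetric Hilbert--Schmidt operator $K$ on $\cH$ by
$$\langle f,Kg\rangle=\iint f(x)h(x,y)g(y)\dd H(x)\dd H(y).$$
Note that $h_H\in\cH$. Our nondegeneracy condition is
\begin{equation}\label{eq:A}\tag{A}
h_H\neq0\text{ in }\cH\qquad\text{and}\qquad\operatorname{rank}K\ge2m+2 .
\end{equation}
For an orthonormal basis $(\varphi_k)$ of $\cH$, put
$$KZ_j:=\sum_kZ_j(\varphi_k)K\varphi_k,\qquad A_{ij}:=\sum_{k,l}\langle\varphi_k,K\varphi_l\rangle Z_i(\varphi_k)Z_j(\varphi_l).$$
The partial sums over $k,l\le n$ converge in every $L_p$, $p<\infty$. The limits do not depend on the basis, and $A\in\mathbb A_m$.

Fix a complement $\cC_1$ of $\cC_0$ in $\cC$, and let $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$.
For $C=C_1+C_0\in\cC_1\oplus\cC_0$, set $\rho:=\Lambda^{-1/2}C_1\one$ and $D:=\Lambda^{-1/2}C_0\Lambda^{-1/2}$.
The map $C\mapsto(\rho,D)$ is linear and injective. Define
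\begin{equation}\label{eq:limit}
\ell_\infty(C):=\sum_i\rho_iZ_i(h_H)+\langle D,A\rangle,\qquad
V_\infty(C):=\sum_i\Big\|\rho_ih_H+\sum_jD_{ij}KZ_j\Big\|^2,
\end{equation}
and $W_\infty:=\cW(\ell_\infty,V_\infty)$. Lemma~\ref{lem:split} will show that $V_\infty$ is almost surely positive definite under \eqref{eq:A}.

\section{Main Results}\label{sec:main}

We begin with two auxiliary lemmas.
The first one splits the Gaussian noise into two independent parts such that $\ell_\infty$ is linear in one of them.
For the Wilcoxon kernel on $[0,1]$, one may take the functions that are odd and even under $u\mapsto1-u$.

\begin{lemma}\label{lem:split}
Assume \eqref{eq:A}. There is an orthogonal decomposition $\cH=\cH_-\oplus\cH_+$ with $h_H\in\cH_-$ and $K\cH_\pm\subset\cH_\mp$.
Let $Z_i^\pm$ be $Z_i$ composed with the projection onto $\cH_\pm$, and put
$$V^-(C):=\sum_i\Big\|\rho_ih_H+\sum_jD_{ij}KZ_j^+\Big\|^2,\qquad V^+(C):=\sum_i\Big\|\sum_jD_{ij}KZ_j^-\Big\|^2 .$$
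Then $V_\infty=V^-+V^+$, and the following holds.
\begin{enumerate}
\item[(a)] Almost surely, $V^-$ is positive definite and $V^+(C)>0$ for all $C\notin\cC_1$.
\item[(b)] Given $Z^+$, the form $\ell_\infty$ is centered Gaussian with covariance form $V^-$.
\item[(c)] If $\beta=r$, then $\ell_\infty$ is centered Gaussian with covariance form $V^+$ given $Z^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
Odd powers of $K$ are antisymmetric, so $\langle K^af,K^bf\rangle=0$ whenever $a+b$ is odd.
Hence, the closed span of $f,Kf,K^2f,\dots$ is the orthogonal sum of the closed spans of the even and of the odd powers, and $K$ maps each part into the other.
Its orthogonal complement is invariant under $K$.
By Zorn's lemma, $\cH$ is an orthogonal sum of such spaces, one of which is generated by $f=h_H$.
Collect the even powers in $\cH_-$ and the odd powers in $\cH_+$.
Pythagoras' theorem gives $V_\infty=V^-+V^+$.

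The restrictions of $K$ to $\cH_+$ and $\cH_-$ are adjoint up to the sign, so both have rank at least $m+1$.
Therefore, each $KZ_j^\pm$ falls into a given subspace of dimension at most $m$ with probability zero.
By induction on $j$, the vectors $h_H,KZ_1^+,\dots,KZ_m^+$ are almost surely linearly independent, and so are $KZ_1^-,\dots,KZ_m^-$. This proves (a).

The processes $Z^+$ and $Z^-$ are independent, and $A_{ij}=Z_i^-(KZ_j^+)-Z_j^-(KZ_i^+)$. Thus,
$$\ell_\infty(C)=\sum_iZ_i^-\Big(\rho_ih_H+\sum_jD_{ij}KZ_j^+\Big),$$
which proves (b). If $\beta=r$, then $\rho=0$ and the two signs can be interchanged, which proves (c).
\end{proof}

\begin{lemma}\label{lem:moment}
There is a constant $c$ such that, for all bounded measurable antisymmetric kernels $g$, all $i,j$ and all large $N$,
$$\E^*\Big[\Big(\int g_{\nu_j}\dd\nu_i\Big)^2+\mathbb P_i^*g_{\nu_j}^2+(\nu_ig_{\mathbb H_N})^2+\mathbb P_i^*g_{\mathbb H_N}^2\Big]\le c\,(\mathbb H_N\otimes\mathbb H_N)g^2 .$$
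\end{lemma}

\begin{proof}
Let $(g_{ab})$ be the matrix of the values of $g$ on the pooled sample.
Let $L_{ia}$ count how often observation $a$ occurs in the $i$-th resample, and put $w_{ia}:=NL_{ia}/n_i-1$.
Then $\nu_i$ has mass $N^{-1/2}w_{ia}$ at observation $a$, and $\sum_aw_{ia}=0$.
The vectors $(L_{1a},\dots,L_{ma})$, $a\le N$, are exchangeable with uniformly bounded fourth moments.

The first expectation equals
$$N^{-2}\sum_{a,b,a',b'}g_{ab}g_{a'b'}\,\E[w_{ia}w_{jb}w_{ia'}w_{jb'}].$$
Here, we may center the rows and columns of $(g_{ab})$. This preserves antisymmetry and does not increase $\sum g_{ab}^2$.
The expectation of the weights is bounded and depends only on which indices coincide.
By inclusion--exclusion, the sum of $g_{ab}g_{a'b'}$ over one coincidence pattern is a fixed integer combination of sums in which some indices are identified and no inequalities are imposed.
Such a sum vanishes if an index is not identified with another one, or if $a=b$. The remaining sums equal $\pm\sum g_{ab}^2$. This bounds the first term.

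The second expectation is $(n_iN)^{-1}\sum_{a,b,b'}g_{ab}g_{ab'}\E[L_{ia}w_{jb}w_{jb'}]$.
After centering the rows, the same argument leaves only $\sum_{a,b}g_{ab}^2$ and $\sum_ag_{aa}^2$.
In the same way, $\E^*(\nu_if)^2\le c\,\mathbb H_Nf^2$, and clearly $\E^*\mathbb P_i^*f^2=\mathbb H_Nf^2$.
Take $f=g_{\mathbb H_N}$ and apply Jensen's inequality.
\end{proof}

\begin{theorem}[Conditional Limit of the Wald Statistic]\label{thm:limit}
Under \eqref{eq:A}, whether or not $H_0$ holds, $W_N^*\rightsquigarrow W_\infty$ conditionally on the data in probability.
\end{theorem}

\begin{proof}
As in \cite{drz}, we rescale the degenerate constraints. For $C=C_1+C_0$, put
$$\ell_N(C):=\sqrt N\langle C_1+\sqrt NC_0,\widehat\Theta^*\rangle,\qquad V_N(C):=\widehat V^*(C_1+\sqrt NC_0).$$
Then $W_N^*=\cW(\ell_N,V_N)$ whenever $V_N$ is positive definite.
With $C':=C_0+N^{-1/2}C_1$, equation \eqref{eq:expand} and $h_{\mathbb P_j^*}=h_{\mathbb H_N}+N^{-1/2}h_{\nu_j}$ give
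\begin{align*}
\ell_N(C)&=\sum_i(C_1\one)_i\,\nu_ih_{\mathbb H_N}+\sum_{i<j}C'_{ij}\theta(\nu_i,\nu_j),\\
V_N(C)&=\sum_i\frac N{n_i}\Var_{\mathbb P_i^*}\Big((C_1\one)_ih_{\mathbb H_N}+\sum_jC'_{ij}h_{\nu_j}\Big).
\end{align*}
Let $Y_N[h]$ collect the values of $\ell_N$ and $V_N^{1/2}$ at the elements of a basis of $\cC$ and at their pairwise sums. Define $Y_\infty[h]$ in the same way. These vectors determine the forms.

First, let $h$ be constant on the products of the cells of a finite measurable partition.
Then $Y_N[h]$ is a continuous function of $N^{-1/2}$, the ratios $N/n_i$ and the cell masses under $\nu_i$, $\mathbb P_i^*$ and $\mathbb H_N$.
The masses under $\mathbb P_i^*$ and $\mathbb H_N$ converge in probability to those under $H$.
Hence, \eqref{eq:clt} yields $Y_N[h]\rightsquigarrow Y_\infty[h]$ conditionally in probability.
The common term $\bar Z$ cancels because $\one^\top C_1\one=0$ and $C_0\one=0$. This step does not use \eqref{eq:A}.

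A general $h$ can be approximated in $L_2(H\otimes H)$ by antisymmetric step kernels $h'$.
As a function of the kernel, $\ell_N(C)$ is linear and $V_N(C)^{1/2}$ is a seminorm. Thus, Lemma~\ref{lem:moment} gives
$$\limsup_{N\to\infty}\E\,|Y_N[h]-Y_N[h']|^2\le c\,(H\otimes H)(h-h')^2 .$$
The same bound holds for $Y_\infty$, since $\|h_H\|$ and the Hilbert--Schmidt norm of $K$ are at most the $L_2$-norm of the kernel.
By the triangle inequality, the expected bounded Lipschitz distance between the conditional law of $Y_N[h]$ and the law of $Y_\infty[h]$ tends to zero.
Finally, $V_\infty$ is almost surely positive definite by Lemma~\ref{lem:split}, so the continuous mapping theorem applies to $\cW$.
\end{proof}

We now compare $W_\infty$ with $\chi^2_r$ by discarding $V^+$.
For the single constraint $\theta_1\theta_2=0$, this step appears in Example~3.2 of \cite{drz}. Lemma~\ref{lem:split} makes it available for all constraints simultaneously.
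We write $\chi^2_{r,p}$ for the $p$-quantile of $\chi_r^2$.

\begin{theorem}[Validity of the Resampling Tests]\label{thm:main}
Consider a regular null point that satisfies \eqref{eq:A}, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\beta=0$, then $P(W_N>q_N^*)\to\alpha$.
\item[(b)] If $\beta\ge1$, then $\liminf_{N\to\infty}P(W_N>q_N^*)>\alpha$.
\item[(c)] If $\beta=r$, then $\liminf_{N\to\infty}P(W_N>q_N^*)\ge P\big(\chi^2_r>\tfrac12\chi^2_{r,1-\alpha/2}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:split}, the variable $U^-:=\cW(\ell_\infty,V^-)$ is $\chi_r^2$-distributed, and \eqref{eq:wald} gives $W_\infty\le U^-$.
If $\beta=0$, then $V^+=0$ and $W_\infty=U^-$. In this case, $q_N^*\to\chi^2_{r,1-\alpha}$ in probability, which proves (a).

If $P(W_\infty<x)>1-\alpha$, then Theorem~\ref{thm:limit} and the portmanteau theorem yield $P(q_N^*\le x)\to1$. Since $W_N\rightsquigarrow\chi_r^2$, we obtain
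\begin{equation}\label{eq:transfer}
P(W_\infty<x)>1-\alpha\quad\Longrightarrow\quad\liminf_{N\to\infty}P(W_N>q_N^*)\ge P(\chi^2_r>x).
\end{equation}

Let $\beta\ge1$, and let $C^\circ$ be the unique maximizer of $2\ell_\infty-V^-$.
Given $Z^+$, it is a nondegenerate Gaussian vector in $\cC$.
Hence, almost surely, $C^\circ\notin\cC_1$ and $V^+(C^\circ)>0$.
As the maximizer is unique, $V^+(C^\circ)>0$ implies $W_\infty<U^-$.

We claim that $P(W_\infty<x<U^-)>0$ for every $x>0$. Condition on $Z^+$.
Then $(\ell_\infty,KZ_1^-,\dots,KZ_m^-)$ is a centered Gaussian vector in a separable Hilbert space, so its support is a linear subspace.
Both $W_\infty$ and $U^-$ are continuous functions of this vector.
Choose a point of the support at which $V^+(C^\circ)>0$.
Multiplying it by $t>0$ multiplies $U^-$ by $t^2$ and $V^+(C^\circ)$ by $t^4$.
For one value of $t$ we therefore have $W_\infty<U^-=x$, and for a slightly larger value $W_\infty<x<U^-$.
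These inequalities define an open set that meets the support, which proves the claim.

It follows that $P(W_\infty<\chi^2_{r,1-\alpha})>1-\alpha$. The same inequality then holds with some $x<\chi^2_{r,1-\alpha}$ in place of the quantile, and \eqref{eq:transfer} gives (b).

If $\beta=r$, then $U^+:=\cW(\ell_\infty,V^+)$ is $\chi_r^2$-distributed as well, and
$$W_\infty\le\max_C\{\ell_\infty(C)-V^-(C)\}+\max_C\{\ell_\infty(C)-V^+(C)\}=\tfrac14(U^-+U^+).$$
Thus, $P(W_\infty\ge x)\le2P(\chi_r^2\ge2x)$. Apply \eqref{eq:transfer} and let $x$ decrease to $\frac12\chi^2_{r,1-\alpha/2}$.
\end{proof}

\begin{cor}[Comparison Graphs]\label{cor:graph}
Let $H_0$ state that $\theta_{ij}=0$ for all edges $\{i,j\}$ of a graph on $\{1,\dots,m\}$ with at least one edge.
At every regular null point that satisfies \eqref{eq:A}, and for every $\alpha\in(0,1)$, the resampling tests are asymptotically exact if the graph is a forest and asymptotically strictly liberal otherwise.
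\end{cor}

\begin{proof}
Here, $\cC_0$ is the cycle space of the graph, which is trivial exactly for forests.
\end{proof}

\section{Applications to the Wilcoxon Functional}\label{sec:ex}

From now on, the observations are real and $h(x,y)=\frac12\operatorname{sign}(y-x)$.
In terms of the distribution functions, $\theta_{ij}=\frac12(\int F_i\dd F_j-\int F_j\dd F_i)$.
This functional is uniformly Hadamard differentiable by Section~4.1 of \cite{md}.

\subsection{Normal samples with unequal variances}\label{ssec:wil}

Condition \eqref{eq:A} holds whenever $H$ has at least $2m+3$ support points.
Indeed, $h_H$ is then not constant. Choose disjoint intervals $I_1<\dots<I_{2m+3}$ of positive mass and put $f_a:=1_{I_{a+1}}/H(I_{a+1})-1_{I_a}/H(I_a)$.
The matrix $(\langle f_a,Kf_b\rangle)$ is antisymmetric and tridiagonal with superdiagonal entries $1/2$. It has the even order $2m+2$ and is therefore nonsingular.

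\begin{example}[Behrens--Fisher model]\label{ex:normal}
Let $P_i=\mathcal N(\mu,\sigma_i^2)$ with distinct $\sigma_1,\dots,\sigma_m>0$. By symmetry, $\Theta=0$.
If $V(C)=0$, then $\sum_jC_{ij}F_j$ is constant on $\mathbb R$ for each $i$.
Normal densities with distinct variances are linearly independent, so $C=0$.
Hence, this is a regular null point for every $\cC$, and the $\chi^2$-test is asymptotically exact.
By Corollary~\ref{cor:graph}, both resampling tests for $\theta_{12}=\theta_{13}=\theta_{23}=0$ are asymptotically liberal at every level, even for equal sample sizes.
\end{example}

\begin{example}[Additivity of the effects]
The hypothesis that $\theta_{ij}=\mu_j-\mu_i$ for some $\mu_1,\dots,\mu_m$ corresponds to $\cC=\{C\in\mathbb A_m:C\one=0\}$, so $\beta=r=\binom{m-1}2$.
In the model of Example~\ref{ex:normal} and at $\alpha=0.05$, Theorem~\ref{thm:main}(c) bounds the asymptotic type~I error from below by $0.11$, $0.19$, $0.30$ and $0.41$ for $m=3,4,5$ and $6$, respectively.
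\end{example}

\begin{example}[Relative effects]
Contrasts of the averages $m^{-1}\sum_j\theta_{ij}$ correspond to matrices $C=v\one^\top-\one v^\top$ with $v^\top\one=0$.
Since $C\one=mv$, we have $\beta=0$, and Theorem~\ref{thm:main}(a) applies.
\end{example}

\subsection{All pairwise comparisons of many samples}\label{ssec:many}

Let $H$ be continuous and $\cC=\mathbb A_m$, so that $r=\binom m2$. Put $d:=m-1$. In this subsection, the constants $c$ do not depend on $d$.

By the quantile transformation, we may take $H$ uniform on $[0,1]$. Then $h_H$ is a multiple of the unit vector $e(u):=\sqrt{12}(\frac12-u)$, and
$$Kf=\bar b-b,\qquad\text{where }b(u):=\int_0^uf\quad\text{and}\quad\bar b:=\int_0^1b .$$
The $A_{ij}$ are now L\'evy areas of independent Brownian bridges.
The trigonometric basis shows that $K^\top K$ has the eigenvalues $(2\pi k)^{-2}$, $k\ge1$, each with multiplicity two.

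Let $\Pi$ be the projection onto $e^\perp$, and put $T:=\Pi K$, $K_0:=\Pi K\Pi$ and $S:=T^\top T$.
If $Tf=0$, then $b$ is affine with $b(0)=b(1)=0$, so $T$ is injective.
Choose $(\varphi_k)$ as an eigenbasis of $S$ with eigenvalues $s_1\ge s_2\ge\dots>0$.
Since $K^\top K-S$ is positive semidefinite of rank one, interlacing gives $\pi^2k^2s_k\to1$. Define
$$x_k:=d^2s_k,\qquad\kappa_{kl}:=\langle\varphi_k,K_0\varphi_l\rangle,\qquad y_k:=d^{-1/2}(Z_1(\varphi_k),\dots,Z_d(\varphi_k))^\top,$$
$$\Gamma:=\sum_kx_ky_ky_k^\top,\qquad B:=d\sum_{k,l}\kappa_{kl}y_ky_l^\top .$$
For $\re\zeta\ge0$, let $G(\zeta):=(\Gamma+\zeta I)^{-1}$ and $\Phi_d(\zeta):=d^{-1}\tr\big(BG(\zeta)B^\top G(\bar\zeta)\big)$.

\begin{lemma}\label{lem:rep}
With $\xi:=(Z_1(e),\dots,Z_d(e))^\top$, the variable $W_\infty$ has the law of
$$|\xi|^2+\frac{d^2}{4\pi}\int_{\mathbb R}\Phi_d(\ii t)\dd t .$$
In particular, its law depends only on $m$.
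\end{lemma}

\begin{proof}
Let $a:=(\sqrt{\lambda_1},\dots,\sqrt{\lambda_m})^\top$.
In \eqref{eq:limit}, $(\rho,D)$ runs through all pairs in $\mathbb R^m\times\mathbb A_m$ with $a^\top\rho=0$ and $Da=0$.
The law of $(Z_1,\dots,Z_m)$ is invariant under rotations of $\mathbb R^m$, so we may replace $a$ by the last coordinate vector. Rescaling $\rho$, we obtain
$$W_\infty=\max_{\rho\in\mathbb R^d,\,D\in\mathbb A_d}\Big\{2\rho^\top\xi+2\langle D,A\rangle-\sum_{i\le d}\Big\|\rho_ie+\sum_{j\le d}D_{ij}KZ_j\Big\|^2\Big\}$$
in law. Let $\eta_j:=\langle e,KZ_j\rangle$.
Then $B_{ij}=A_{ij}-\xi_i\eta_j+\eta_i\xi_j$, and $\Gamma/d$ is the Gram matrix of $\Pi KZ_1,\dots,\Pi KZ_d$.
With $\tilde\rho:=\rho+D\eta$, the expression in braces becomes
$$2\tilde\rho^\top\xi-|\tilde\rho|^2+2\langle D,B\rangle-d^{-1}\tr(D\Gamma D^\top).$$
Let $\tilde B$ represent $B$ in an orthonormal eigenbasis of $\Gamma$ with eigenvalues $\gamma_i>0$.
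The maximum equals $|\xi|^2+d\sum_{i<j}\tilde B_{ij}^2/(\gamma_i+\gamma_j)$. On the other hand,
\begin{equation}\label{eq:Phi}
\Phi_d(\zeta)=\frac1d\sum_{i,j}\frac{\tilde B_{ij}^2}{(\gamma_i+\bar\zeta)(\gamma_j+\zeta)},
\end{equation}
and $\int_{\mathbb R}(\gamma_i-\ii t)^{-1}(\gamma_j+\ii t)^{-1}\dd t=2\pi/(\gamma_i+\gamma_j)$.
\end{proof}

The next lemma treats the deterministic counterpart of $\Phi_d$. All square roots are principal.

\begin{lemma}\label{lem:det}
For $\re w>0$, let $\phi_d(w):=d\sum_{k,l}\kappa_{kl}^2(x_k+\bar w)^{-1}(x_l+w)^{-1}$. Then
$$\phi_d(s)\le cs^{-3/2}\quad\text{for all }s>0,\qquad\text{and}\qquad\lim_{d\to\infty}\phi_d(w)=\frac1{4|w|\re\sqrt w}.$$
\end{lemma}

\begin{proof}
For $\delta>0$, put $J:=(S+\delta^2)^{-1/2}$.
Let $f\in\cH$ and $v:=Tf=\bar b-b+\langle f,Ke\rangle e$.
Integration by parts gives $\langle f,e\rangle=\sqrt{12}\,\bar b$. The function $v$ is continuous and centered, so it has a zero. Hence,
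$$\tfrac16\langle f,e\rangle^2+6\langle f,Ke\rangle^2=v(0)^2+v(1)^2\le2\|v\|\|v'\|\le c\|Tf\|\|f\|\le c\delta^{-1}\|J^{-1}f\|^2 .$$
By duality, $\|Je\|^2+\|JKe\|^2\le c/\delta$.
Each of $K$ and $K_0$ differs from $T$ by a rank one operator formed from $e$ and $Ke$. Moreover, $\|J\|\le1/\delta$ and $\|TJ\|\le1$. It follows that
\begin{equation}\label{eq:op}
\|JKJ\|+\|JK_0J\|\le c/\delta
\end{equation}
and, for $\delta\le1$,
$$\|JK_0J\|_{HS}^2\le2\delta^{-2}\sum_k\frac{s_k}{s_k+\delta^2}+c\delta^{-2}\le c\delta^{-3}.$$
For $\delta>1$, the last bound follows from $\|J\|\le1/\delta$.
Since $\phi_d(s)=d^{-3}\|JK_0J\|_{HS}^2$ for $\delta=\sqrt s/d$, the first assertion is proved.

Now fix $w$ and let $\delta=1/d$, $R:=(S+w\delta^2)^{-1}$ and $R_1:=(K^\top K+w\delta^2)^{-1}$. Then
$$\phi_d(w)=d^{-3}\tr\big[(JK_0J)(J^{-1}RJ^{-1})(JK_0^\top J)(J^{-1}\bar RJ^{-1})\big].$$
The norms of $J^{-1}RJ^{-1}$ and $J^{-1}R_1J^{-1}$ are bounded in $d$, the latter because $S\le K^\top K$.
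Replace $K_0$ by $K$ and $R$ by $R_1$, one factor at a time.
By \eqref{eq:op}, each step changes the product by an operator of rank at most two and norm $O(d^2)$.
In total, $\phi_d(w)$ changes by $O(1/d)$.
The resulting expression is $d^{-1}\sum x/|x+w|^2$, where $x$ runs through the eigenvalues of $d^2K^\top K$. This is a Riemann sum with limit
$$\int_0^\infty\frac{\pi^2u^2}{|1+w\pi^2u^2|^2}\dd u=\frac1{4|w|\re\sqrt w}.\qedhere$$
\end{proof}

To pass from $\phi_d$ to $\Phi_d$, we combine the leave-one-out method for sample covariance matrices \citep{sb} with the sign symmetry of the vectors $y_k$.

\begin{lemma}\label{lem:rand}
We have $\E\Phi_d(s)\le cs^{-3/2}$ for all $s>0$. For real $t\ne0$ and $w:=(1+\sqrt{1+16\ii t})^2/16$, we have $\re w>0$ and $\E|\Phi_d(\ii t)-\phi_d(w)|^2\to0$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Put $M_{kl}(\zeta):=y_k^\top G(\zeta)y_l$. Then
\begin{equation}\label{eq:four}
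\Phi_d(\zeta)=d\sum_{k\ne l}\sum_{k'\ne l'}\kappa_{kl}\kappa_{k'l'}M_{kk'}(\bar\zeta)M_{ll'}(\zeta).
\end{equation}
This series is the $L_2$-limit of its truncations to indices at most $n$, because $\|G(\zeta)\|\le1/|\zeta|$ and the truncations of $B$ converge in $L_4$. The estimates below are applied to the truncations and are uniform in $n$.

\emph{Step 1: moment bounds.}
Replacing each $y_k$ by $\varepsilon_ky_k$ with $\varepsilon_k=\pm1$ preserves the joint law and $\Gamma$, and multiplies $M_{kl}$ by $\varepsilon_k\varepsilon_l$.
Thus, only the terms with $\{k,l\}=\{k',l'\}$ contribute to the expectation of \eqref{eq:four}.
From $\Gamma\ge x_ky_ky_k^\top$ and $\|G(s)\|\le1/s$, we get
\begin{equation}\label{eq:apriori}
(x_k+s)M_{kk}(s)\le1+|y_k|^2\qquad(s>0).
\end{equation}
Consequently,
$$\E\Phi_d(s)=d\sum_{k\ne l}\kappa_{kl}^2\,\E[M_{kk}(s)M_{ll}(s)-M_{kl}(s)^2]\le4\phi_d(s),$$
and Lemma~\ref{lem:det} gives the first assertion.

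\emph{Step 2: the trace of the resolvent.}
Fix $\zeta=\ii t$, let the constants depend on $t$, and put $g_d:=d^{-1}\tr G$.
Let $G^{(k)}$ and $G^{(kl)}$ be the resolvents with the indicated summands of $\Gamma$ removed.
Set $q_k:=y_k^\top G^{(k)}y_k$ and $q_{l,k}:=y_l^\top G^{(kl)}y_l$. These variables and $g_d$ have nonnegative real parts.
Removing one summand changes the trace by at most $1/|t|$ \citep[Lemma~2.6]{sb}.
Together with the variance formula for Gaussian quadratic forms, this gives, for all $k\neq l$,
\begin{equation}\label{eq:loo}
\E|q_k-g_d|^2+\E|q_{l,k}-g_d|^2+\E|y_k^\top G^{(kl)}y_l|^2\le c/d .
\end{equation}
The Sherman--Morrison formula yields
\begin{equation}\label{eq:sm}
M_{kk}=\frac{q_k}{1+x_kq_k},\qquad M_{kl}=\frac{y_k^\top G^{(kl)}y_l}{(1+x_kq_k)(1+x_lq_{l,k})}\quad(k\ne l).
\end{equation}

On $\{\re z\ge0\}$, the function $\psi(z):=z/(1+z)$ is $1$-Lipschitz with $|\psi(z)|\le\min\{1,|z|\}$.
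Taking the trace of $(\Gamma+\zeta I)G=I$, we find
$$1=\zeta g_d+d^{-1}\sum_k\psi(x_kq_k).$$
By \eqref{eq:loo}, replacing $q_k$ by $g_d$ causes an expected absolute error of at most $d^{-1}\sum_k\min\{2,cx_kd^{-1/2}\}=O(d^{-1/4})$.
By dominated convergence,
$$d^{-1}\sum_k\psi(x_kg)\to\int_0^\infty\frac g{\pi^2u^2+g}\dd u=\frac{\sqrt g}2$$
uniformly on the compact set $\{\re g\ge0,\ |g|\le1/|t|\}$, which contains $g_d$.
Hence, $\zeta g_d+\sqrt{g_d}/2\to1$ in probability.

A solution of $\zeta g+\sqrt g/2=1$ in this set satisfies $1/\sqrt g=(1\pm\sqrt{1+16\ii t})/4$. The minus sign is impossible because $\re\sqrt{1+16\ii t}>1$.
By compactness, $g_d\to1/w$ in probability. Also, $w=\zeta+\sqrt w/2$ has positive real part.

\emph{Step 3: the entries.}
Let
$$\mu_{kl}:=\sqrt{(1+x_k)(1+x_l)}\,M_{kl}(\ii t),\qquad\mu^\circ_{kl}:=1\{k=l\}\frac{1+x_k}{x_k+w}.$$
For $x\ge0$ and $\re q\ge0$, we have $|1+xq|\ge\frac12(1+x)\min\{1,|q|\}$.
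Therefore, \eqref{eq:loo}, \eqref{eq:sm} and Step~2 show that $\mu_{kl}-\mu^\circ_{kl}\to0$ in probability, at a rate that does not depend on $k$ and $l$.
The Cauchy--Schwarz inequality gives $|M_{kl}(\ii t)|^2\le2M_{kk}(|t|)M_{ll}(|t|)$. By \eqref{eq:apriori}, every moment of $\mu_{kl}$ is thus bounded uniformly in $k,l$ and $d$.
It follows that the variables $\Delta_{klk'l'}:=\bar\mu_{kk'}\mu_{ll'}-\bar\mu^\circ_{kk'}\mu^\circ_{ll'}$ satisfy
$$\tau_d:=\sup_{k,l,k',l'}\E|\Delta_{klk'l'}|^2\to0 .$$

\emph{Step 4: summation.}
Put $p_{kl}:=\sqrt d\,\kappa_{kl}/\sqrt{(1+x_k)(1+x_l)}$. Then $\sum p_{kl}^2=\phi_d(1)\le c$ and
$$\Phi_d(\ii t)-\phi_d(w)=\sum_{k\ne l}\sum_{k'\ne l'}p_{kl}p_{k'l'}\Delta_{klk'l'}.$$
The sign changes of Step~1 multiply $\Delta_{klk'l'}$ by $\varepsilon_k\varepsilon_l\varepsilon_{k'}\varepsilon_{l'}$.
Hence, terms with different symmetric differences $\{k,l\}\triangle\{k',l'\}$ are orthogonal in $L_2$.
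With independent random signs $\varepsilon_k$, we obtain
$$\E|\Phi_d(\ii t)-\phi_d(w)|^2\le\tau_d\sum_{\mathcal I}\Big(\sum_{\{k,l\}\triangle\{k',l'\}=\mathcal I}|p_{kl}p_{k'l'}|\Big)^2=\tau_d\,\E\Big(\sum_{k\ne l}|p_{kl}|\varepsilon_k\varepsilon_l\Big)^4 .$$
A polynomial $Q$ of degree two in independent random signs satisfies $\E Q^4\le81(\E Q^2)^2$ \citep{bonami}. So the right-hand side is at most $324\,\tau_d\,\phi_d(1)^2\to0$.
\end{proof}

\begin{theorem}[Many Samples]\label{thm:many}
For the Wilcoxon kernel, continuous $H$ and $\cC=\mathbb A_m$,
$$\frac{W_\infty}{\binom m2}\to\frac8{3\pi}-\frac12=0.3488\ldots\qquad\text{in probability as }m\to\infty .$$
\end{theorem}

\begin{proof}
For $t\ne0$, put $z:=\sqrt{1+16\ii t}$. Lemmas~\ref{lem:det} and~\ref{lem:rand} give
$$\Phi_d(\ii t)\to\Psi(t):=\frac{16}{|1+z|^2(1+\re z)}\qquad\text{in }L_2 .$$
By \eqref{eq:Phi}, $\E|\Phi_d(\ii t)|\le2\E\Phi_d(|t|)\le c|t|^{-3/2}$, with $c$ independent of $t$.
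For each $\epsilon>0$, dominated convergence thus yields $\E\int_{|t|>\epsilon}|\Phi_d(\ii t)-\Psi(t)|\dd t\to0$.

For small $t$, we use $\Gamma\ge x_{2d}\sum_{k\le2d}y_ky_k^\top$.
Here, $x_{2d}\to(2\pi)^{-2}$, and the smallest eigenvalue of the Wishart matrix $\sum_{k\le2d}y_ky_k^\top$ tends to $(\sqrt2-1)^2$ in probability \citep{silverstein}.
Hence, with probability tending to one, the $\gamma_i$ exceed a positive constant. On this event, \eqref{eq:Phi} gives $\sup_t|\Phi_d(\ii t)|\le c\,\Phi_d(1)$, and $\E\Phi_d(1)\le c$.
Letting $\epsilon\to0$, we conclude that $\int\Phi_d(\ii t)\dd t\to\int\Psi(t)\dd t$ in probability.

Substitute $16t=\sinh2u$. Then $z=\cosh u+\ii\sinh u$ and $|1+z|^2=2\cosh u\,(1+\cosh u)$, so
\begin{align*}
\int_{\mathbb R}\Psi(t)\dd t&=\int_{\mathbb R}\frac{\cosh2u}{\cosh u\,(1+\cosh u)^2}\dd u\\
&=\int_{\mathbb R}\Big(\frac3{1+\cosh u}-\frac1{(1+\cosh u)^2}-\frac1{\cosh u}\Big)\dd u=6-\frac23-\pi .
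\end{align*}
Since $|\xi|^2/d^2\to0$ in probability and $d^2/\binom m2\to2$, Lemma~\ref{lem:rep} gives the limit $(16/3-\pi)/(2\pi)$.
\end{proof}

\begin{cor}\label{cor:many}
For every $\alpha\in(0,1)$, there is an $m_0$ with the following property.
For $m\ge m_0$ and every regular null point with continuous distributions, in particular in Example~\ref{ex:normal}, the resampling tests for all pairwise Mann--Whitney effects satisfy
$$\liminf_{N\to\infty}P(W_N>q_N^*)\ge1-e^{-m^2/10}.$$
\end{cor}

\begin{proof}
Let $a:=0.349$. By Theorem~\ref{thm:many}, $P(W_\infty<ar)>1-\alpha$ for all large $m$, and this probability depends only on $m$.
Chernoff's bound gives
$$P(\chi_r^2\le ar)\le\exp\{-r(a-1-\log a)/2\}\le\exp\{-0.1004\,m(m-1)\}.$$
The assertion follows from \eqref{eq:transfer}.
\end{proof}

\begin{remark}[Other covariance estimators]\label{rem:other}
Let $\widetilde V$ be consistent for $V$, and suppose that $\widetilde V\ge(1-\epsilon_N)\widehat V$ for all data sets and some constants $\epsilon_N\to0$.
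This covers the denominators $n_i-1$ in the empirical variances and the addition of a vanishing ridge term.
The resampled statistic based on $\widetilde V$ is at most $W_N^*/(1-\epsilon_N)$ with probability tending to one.
Hence, \eqref{eq:transfer}, Theorem~\ref{thm:main}(b) and (c), and Corollary~\ref{cor:many} remain true.
\end{remark}

\section{Discussion}\label{sec:disc}

For pairwise effects and under our nondegeneracy conditions, the plug-in studentization turns the conditional delta-method into a valid test exactly when the hypothesis contains no cyclic contrast.
Stronger smoothness assumptions cannot remove this restriction, since the functional is bilinear and the distributions in Example~\ref{ex:normal} are normal.
What has to be checked is the rank of the resampling covariance matrix at the pooled distribution.

A simple safeguard is the critical value $\max\{q_N^*,\chi^2_{r,1-\alpha}\}$.
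The resulting permutation test keeps its finite sample level under exchangeability. By the proof of Theorem~\ref{thm:main}, it is also asymptotically exact at regular null points that satisfy \eqref{eq:A}.

Our statements concern fixed distributions, and Theorem~\ref{thm:many} lets $m$ grow only after $N$.
The permutation test keeps its level for equal variances, so large samples may be needed to see the failure when the variances are close.
We also make no claim about studentizations beyond Remark~\ref{rem:other}.
Two further questions are left open: the behaviour when $m$ and $N$ grow together, and the extension to antisymmetric effects that are not bilinear, such as the Kaplan--Meier based Mann--Whitney effect of \cite{dp}.

\end{document}
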